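# A Short Proof of the Second Moment Limit for Gradient Descent with Random Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mash'al showed that, in the linear model, the second moment of gradient descent with random minibatches converges exponentially to the fixed point of an affine operator. The existing arguments derive an approximate recursion, estimate its remainder, and accumulate these estimates over the iterations. We show that the remainder is zero under the assumptions of the theorem, and that the operator contracts by one application of the Cauchy–Schwarz inequality. The resulting proof is self-contained and needs no auxiliary lemmas. It also removes a factor $k$ from the bound and allows every learning rate with $\alpha\|X\|^2\le 1$, where the constant $1$ cannot be increased.

*Keywords:* Gradient Descent, Random Minibatch Sampling, Linear Regression, Second Moment, Contraction

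## 1 Introduction

When gradient descent draws a new minibatch at every step and keeps its learning rate fixed, the iterates generally continue to fluctuate around the minimizer. In linear regression, the size of these fluctuations can be computed. The main theorem of Mash'al's thesis [8, Theorem 4.7] identifies the limit of their second moment and bounds the distance to this limit after $k$ steps.

This paper gives a simpler proof of that theorem, based on two facts. The error of each iterate is uncorrelated with the least squares residual, and the random matrix $M$ that propagates the error satisfies $M^2\preceq M$.

### 1.1 Outline

Section 2 describes the model and the theorem of [8]. Section 3 proves a stronger version and derives its consequences for the covariance. Section 4 examines the learning rate condition. In particular, it shows that an exponent in the printed statement of [8, Theorem 4.7] must be replaced by the one in the lemma on which that theorem rests.

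### 1.2 Research questions

Our main question is: "Which parts of the second moment analysis are needed for the limit formula?" We divide it into three smaller ones. Is the second moment recursion exact? Can its linear part be bounded without splitting it into terms? For which learning rates does the bound hold? Section 3 answers the first two, and Section 4 treats the third.

### 1.3 Literature review

The proof in [8] follows the analysis of dropout by Clara, Langer and Schmidt-Hieber [2]. A covariance lemma and the law of total covariance give a recursion with a remainder, which is shown to decay (Lemma 4.4 and Theorem 4.5). The linear part is bounded term by term (Lemma 4.6), and the passage to the limit is taken from the proof of [2, Theorem 2].

Clara and Mash'al [3, Lemma 3.3 and Theorem 3.4] use the same strategy for general data weights and possibly singular designs. They hold the responses fixed, and in that setting the remainder need not vanish. Our subject is the theorem of [8], where the expectation also runs over the responses.

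Several ingredients below are known. Equations (5) and (6) and the relation $B_{k+1}=(I-\alpha p\mathbb X)B_k$ appear in [8]. Operators of the form $A\mapsto\mathbb E[MAM]$ are standard for least squares with a fresh sample at each step; see Défossez and Bach [4] and Jain et al. [6]. The latter obtain an exact recursion for iterates started at the optimum, and their bias bound rests on the analogue of $\mathbb E[M^2]\preceq\mathbb E[M]$. Li, Schmidt-Hieber and Wu [7] prove moment contraction for dropout, and Dereziński and Dong [5] study $A\mapsto\mathbb E[MAM]$ for general random $0\preceq M\preceq I$. That such a map attains its norm at the identity is a case of the Russo–Dye theorem [1, Chapter 2].

What we add is the observation that the classical lack of correlation between the least squares estimator and its residual removes the remainder in [8] for every admissible initialization. The rest of the proof then reduces to a contraction argument. None of the cited results is assumed below.

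### 1.4 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_{\mathrm{op}}$ for the induced norm of a linear map on matrices. The matrix $\operatorname{Diag}(A)$ is obtained from $A$ by setting its off-diagonal entries to zero. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Gram matrix is $\mathbb X:=X^\top X$, so that $\|\mathbb X\|=\|X\|^2$, and its smallest eigenvalue is $\lambda_{\min}(\mathbb X)$.

## 2 What does the limit formula say?

Let $X$ be a fixed $n\times d$ matrix, and let

$$\mathbf Y=X\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad \mathbb E[\boldsymbol\epsilon]=0,\qquad \operatorname{Cov}(\boldsymbol\epsilon)=I_n .$$

Fix $\alpha>0$ and $p\in(0,1)$. A minibatch is encoded by an $n\times n$ diagonal matrix $D$ with independent $\mathrm{Bernoulli}(p)$ diagonal entries. Given independent copies $D_1,D_2,\dots$ of $D$, the iterates are

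$$\bar{\boldsymbol\beta}_{k+1}=\bar{\boldsymbol\beta}_k+\alpha X^\top D_{k+1}(\mathbf Y-X\bar{\boldsymbol\beta}_k). \tag{1}$$

The following conditions are part of the setting of [8].

**Assumption 2.1.** *The matrix $\mathbb X$ is invertible and $\bar{\boldsymbol\beta}_0$ is square-integrable. The initialization $\bar{\boldsymbol\beta}_0$, the response $\mathbf Y$ and the sequence $(D_k)$ are mutually independent.*

Let $\bar{\boldsymbol\beta}:=\mathbb X^{-1}X^\top\mathbf Y$ be the least squares estimator. The orthogonal projection $Q:=I-X\mathbb X^{-1}X^\top$ satisfies $X^\top Q=0$. We define the error, the residual and their moments by

$$\mathbf e_k:=\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta},\qquad \mathbf r:=\mathbf Y-X\bar{\boldsymbol\beta}=Q\boldsymbol\epsilon,\qquad A_k:=\mathbb E[\mathbf e_k\mathbf e_k^\top],\qquad B_k:=\mathbb E[\mathbf e_k\mathbf r^\top].$$

With $G:=I-\alpha p\mathbb X$, the affine operator of [8, equation (16)] is $S(A)=S_{\mathrm{lin}}(A)+S_0$, where

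$$\begin{aligned}S_{\mathrm{lin}}(A)&:=GAG+\alpha^2p(1-p)\,X^\top\operatorname{Diag}(XAX^\top)X,\\ S_0&:=\alpha^2p(1-p)\,X^\top\operatorname{Diag}(Q)X .\end{aligned}$$

Whenever the inverse exists, we put $A_\infty:=(\mathrm{id}-S_{\mathrm{lin}})^{-1}S_0$.

**Theorem 2.2.** *(Limit Formula, [8, Theorem 4.7]). Let Assumption 2.1 hold, let $\alpha p\|\mathbb X\|<1$, and let*

$$\alpha<\frac{\lambda_{\min}(\mathbb X)}{(2-p)\|X\|^4}. \tag{2}$$

*Then, for all $k\ge1$,*

$$\|A_k-A_\infty\|\le Ck\|G\|^{k-1},\qquad C:=\|A_0-A_\infty\|+\alpha^2p(2+p)\|X\|^3\|B_0\|. \tag{3}$$

Condition (2) is that of [8, Lemma 4.6], which supplies the contraction used in the original proof. The printed theorem has $\|X\|^2$ in place of $\|X\|^4=\|\mathbb X\|^2$. Proposition 4.1 shows that the printed version is false in general, and determines the values of $\lambda_{\min}(\mathbb X)$ for which it is valid.

## 3 Analysis of the second moment

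**Theorem 3.1.** *(Second Moment - Geometric Convergence). Let Assumption 2.1 hold and let $\alpha\|\mathbb X\|\le1$. Then $\|G\|<1$, the operator $\mathrm{id}-S_{\mathrm{lin}}$ is invertible, and for all $k\ge0$,*

$$\|A_k-A_\infty\|\le\|G\|^k\,\|A_0-A_\infty\|. \tag{4}$$

*Proof.* Fix $k$ and write $D=D_{k+1}$ and $M:=I-\alpha X^\top DX$, so that $\mathbb E[M]=G$. Since $\mathbf Y-X\bar{\boldsymbol\beta}_k=\mathbf r-X\mathbf e_k$, the update (1) reads

$$\mathbf e_{k+1}=M\mathbf e_k+\alpha X^\top D\mathbf r, \tag{5}$$

where $D$ is bounded and independent of $(\mathbf e_k,\mathbf r)$.

*Step 1: the error and the residual are uncorrelated.* We have $\mathbf e_0=(\bar{\boldsymbol\beta}_0-\boldsymbol\beta^*)-\mathbb X^{-1}X^\top\boldsymbol\epsilon$, and the first term is independent of the centered vector $\mathbf r=Q\boldsymbol\epsilon$. Together with (5) and $\mathbb E[\mathbf r\mathbf r^\top]=Q$, this gives

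$$B_0=-\mathbb X^{-1}X^\top Q=0,\qquad B_{k+1}=GB_k+\alpha pX^\top Q=GB_k .$$

Hence $B_k=0$ for every $k$.

*Step 2: the recursion is exact.* As $\mathbb E[D_{ii}D_{jj}]$ equals $p$ for $i=j$ and $p^2$ otherwise, every fixed $n\times n$ matrix $H$ satisfies

$$\mathbb E[DHD]=p^2H+p(1-p)\operatorname{Diag}(H). \tag{6}$$

Taking $H=XAX^\top$ gives $\mathbb E[MAM]=S_{\mathrm{lin}}(A)$. Taking $H=Q$ and using $X^\top Q=0$ gives $\alpha^2X^\top\mathbb E[DQD]X=S_0$. Now multiply (5) by its transpose and take the expectation, first with $D$ held fixed. The cross terms vanish because $B_k=0$, so

$$A_{k+1}=\mathbb E[MA_kM]+\alpha^2X^\top\mathbb E[DQD]X=S_{\mathrm{lin}}(A_k)+S_0. \tag{7}$$

*Step 3: the recursion contracts.* For any $d\times d$ matrix $A$ and unit vectors $\mathbf u,\mathbf v$, the symmetry of $M$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\mathbf u^\top S_{\mathrm{lin}}(A)\mathbf v|&=\big|\mathbb E[(M\mathbf u)^\top A(M\mathbf v)]\big|\\ &\le\|A\|\sqrt{\mathbb E\|M\mathbf u\|^2\;\mathbb E\|M\mathbf v\|^2}\;\le\;\|A\|\,\big\|\mathbb E[M^2]\big\|.\end{aligned} \tag{8}$$

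Since $0\preceq\alpha X^\top DX\preceq\alpha\mathbb X\preceq I$, the eigenvalues of $M$ lie in $[0,1]$. Therefore $0\preceq\mathbb E[M^2]\preceq\mathbb E[M]=G$, and (8) yields

$$\|S_{\mathrm{lin}}\|_{\mathrm{op}}\le\|G\|=1-\alpha p\lambda_{\min}(\mathbb X)<1 .$$

Thus $\mathrm{id}-S_{\mathrm{lin}}$ is injective, hence invertible. Subtracting $A_\infty=S_{\mathrm{lin}}(A_\infty)+S_0$ from (7) gives $A_{k+1}-A_\infty=S_{\mathrm{lin}}(A_k-A_\infty)$, and (4) follows. $\square$

*Proof of Theorem 2.2.* Because $\lambda_{\min}(\mathbb X)\le\|\mathbb X\|$, condition (2) implies $\alpha\|\mathbb X\|<1/(2-p)<1$. So (4) holds, and it implies (3) since $\|A_0-A_\infty\|\le C$ and $\|G\|^k\le k\|G\|^{k-1}$. $\square$

### 3.1 Convergence of the loss and the covariance

The two consequences of the limit formula stated in [8] hold with the same improved rate.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, put $C_0:=\|A_0-A_\infty\|$ and $\mathbf m:=\mathbb E[\mathbf e_0]$. Then, for all $k\ge0$,*

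$$\begin{aligned}\big|\mathbb E\|\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta}\|^2-\operatorname{Tr}(A_\infty)\big|&\le d\,C_0\|G\|^k,\\ \big\|\operatorname{Cov}(\bar{\boldsymbol\beta}_k)-\operatorname{Cov}(\bar{\boldsymbol\beta})-A_\infty\big\|&\le\big(C_0+\|\mathbf m\|^2+2\|\mathbb X^{-1}\|\big)\|G\|^k .\end{aligned}$$

*Proof.* The first bound follows from (4) and $|\operatorname{Tr}(A)|\le d\|A\|$.

For the second, (5) and $X^\top\mathbf r=0$ give $\mathbb E[\mathbf e_k\mid\mathbf Y,\bar{\boldsymbol\beta}_0]=G^k\mathbf e_0$ by induction. Hence $\mathbb E[\mathbf e_k]=G^k\mathbf m$ and

$$\operatorname{Cov}(\mathbf e_k,\bar{\boldsymbol\beta})=G^k\operatorname{Cov}(\mathbf e_0,\bar{\boldsymbol\beta})=-G^k\operatorname{Cov}(\bar{\boldsymbol\beta})=-G^k\mathbb X^{-1}.$$

This matrix is symmetric, so expanding the covariance of $\bar{\boldsymbol\beta}_k=\bar{\boldsymbol\beta}+\mathbf e_k$ gives

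$$\operatorname{Cov}(\bar{\boldsymbol\beta}_k)=\operatorname{Cov}(\bar{\boldsymbol\beta})+A_k-G^k\mathbf m\mathbf m^\top G^k-2G^k\mathbb X^{-1}.$$

The triangle inequality, (4) and $\|G\|<1$ give the claim. $\square$

## 4 Verification of the learning rate condition

The proofs above do not depend on this section. Its purpose is to justify the exponent in (2) and to show that the condition in Theorem 3.1 is sharp. The condition printed in [8, Theorem 4.7] is

$$\alpha<\frac{\lambda_{\min}(\mathbb X)}{(2-p)\|X\|^2}. \tag{9}$$

**Proposition 4.1.** *Fix $p\in(0,1)$ and $\lambda>0$.*

*(a) If the condition $\alpha\|\mathbb X\|\le1$ is relaxed to $\alpha\|\mathbb X\|\le c$ with $c>1$, then both (3) and (4) can fail.*

*(b) Theorem 2.2 with (9) in place of (2) holds for all designs with $\lambda_{\min}(\mathbb X)=\lambda$ if and only if $\lambda\le2-p$.*

*Proof.* Take $n=d=1$, $X=\sqrt\lambda$ and $\bar{\boldsymbol\beta}_0=\boldsymbol\beta^*$, and write $t:=\alpha\lambda$. Then $A_0=1/\lambda$, $S_0=0$ and $G=1-pt$, while $S_{\mathrm{lin}}$ is multiplication by

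$$q=1-p+p(1-t)^2=G+pt(t-1).$$

For $1<t<\min\{2,1/p\}$ we have $0<G<q<1$. Hence $A_\infty=0$, and (7), which holds for every $\alpha$, gives $A_k=q^k/\lambda$. It follows that $A_k/(kG^{k-1})\to\infty$, so (4) fails, and (3) fails for every constant $C$. Choosing $t$ close to $1$ proves (a).

In this example, (9) reads $t<\lambda/(2-p)$. If $\lambda>2-p$, it therefore admits one of the values of $t$ above, and $\alpha p\|\mathbb X\|=pt<1$ holds as well. If $\lambda\le2-p$, then (9) implies $\alpha\|\mathbb X\|<1$ for every design with $\lambda_{\min}(\mathbb X)=\lambda$, so Theorem 3.1 gives (3). This proves (b). $\square$

Under (9), the second moment can even diverge. The values $X=4$, $p=1/8$ and $\alpha=1/4$ satisfy (9) and $\alpha p\|\mathbb X\|=1/2$, yet they give $A_k=2^kA_0$.

For a particular design, a larger learning rate may still give convergence, possibly at a different rate. Equations (7) and (8) hold for every $\alpha$, and $S_{\mathrm{lin}}(I)=\mathbb E[M^2]$. The operator norm is therefore exactly

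$$\|S_{\mathrm{lin}}\|_{\mathrm{op}}=\big\|G^2+\alpha^2p(1-p)X^\top\operatorname{Diag}(XX^\top)X\big\| .$$

Whenever this number is less than $1$, the same proof gives (4) with it in place of $\|G\|$.

## 5 Conclusion and Future Work

The second moment of the minibatch iterates follows an affine contraction exactly, and the limit formula is the convergence of this contraction to its fixed point. The proof needs no conditional covariance computation, no remainder estimate, no quadratic inequality in $\alpha$, and no summation of errors over the iterations. It also replaces $k\|G\|^{k-1}$ by $\|G\|^k$ and enlarges the range (2) by the factor $(2-p)\|\mathbb X\|/\lambda_{\min}(\mathbb X)$.

### 5.1 Future Work

Step 1 uses that the noise is isotropic and that the initialization is independent of it. With correlated noise or a data-dependent initialization, $B_0$ can be nonzero. It would be useful to have an equally short argument in those settings.

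## References

[1] Rajendra Bhatia. *Positive Definite Matrices.* Princeton University Press, 2007.

[2] Gabriel Clara, Sophie Langer, and Johannes Schmidt-Hieber. *Dropout Regularization Versus $\ell_2$-Penalization in the Linear Model.* 2023. arXiv: 2306.10529.

[3] Gabriel Clara and Yazan Mash'al. *The Interplay of Statistics and Noisy Optimization: Learning Linear Predictors with Random Data Weights.* 2025. arXiv: 2512.10188.

[4] Alexandre Défossez and Francis Bach. *Constant Step Size Least-Mean-Square: Bias-Variance Trade-offs and Optimal Sampling Distributions.* 2014. arXiv: 1412.0156.

[5] Michał Dereziński and Xiaoyu Dong. *How AI settled the complexity of the oldest SGD algorithm.* 2026. arXiv: 2606.29593.

[6] Prateek Jain, Sham M. Kakade, Rahul Kidambi, Praneeth Netrapalli, Venkata Krishna Pillutla, and Aaron Sidford. *A Markov Chain Theory Approach to Characterizing the Minimax Optimality of Stochastic Gradient Descent (for Least Squares).* 2017. arXiv: 1710.09430.

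[7] Jiaqi Li, Johannes Schmidt-Hieber, and Wei Biao Wu. *Asymptotics of Stochastic Gradient Descent with Dropout Regularization in Linear Models.* 2024. arXiv: 2409.07434.

[8] Yazan Mash'al. *Gradient Descent with Random Minibatches in the Linear Model.* BSc thesis, University of Twente, June 2024.
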